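# State-dependent Importance Sampling without Normalizing Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-dependent importance sampler tilts each transition of a Markov chain by an approximation $v$ to a hitting probability $u$, and needs one normalizing constant per step. We ask what it costs to estimate $u$ using only draws from the original and tilted kernels. When $v$ is within a constant factor of $u$, we construct an unbiased branching estimator that needs no normalizing constants and costs at most a constant times the mean length of a conditioned path. If the original and conditioned transitions overlap uniformly, its relative variance is at most a constant times the mean number of binary orders of magnitude that $u$ visits along such a path. For finite chains and large samples, we prove a matching local minimax bound among procedures that place their draws along conditioned paths.

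For the G/G/1 delay with regularly varying input of index $\alpha>1$, we find the order of the minimax error of all procedures based on draws, over a neighborhood of the increment law, uniformly in the level $b$ and the budget. For power tails, a small relative error $\varepsilon$ takes of order $b\varepsilon^{-2}$ draws if $\alpha>3/2$, $b\varepsilon^{-2}\log^2(1/\varepsilon)$ if $\alpha=3/2$, and $b\varepsilon^{-1/(\alpha-1)}$ if $\alpha<3/2$.

## 1 Introduction

Consider a Markov chain $Y=(Y_k:k\ge0)$ with kernel $K$ on a measurable space $\mathcal X$. Given disjoint sets $A$ and $B$, let $T$ be the exit time from $\mathcal X_0=\mathcal X\setminus(A\cup B)$. We wish to estimate

$$u(y)=P_y(T<\infty,\ Y_T\in A)$$

at a point $y_0\in\mathcal X_0$. After enlarging $B$, we may suppose that $u>0$ on $\mathcal X_0$. Conditioned on this event, $Y$ has kernel $K_*(y,dz)=K(y,dz)u(z)/u(y)$. We write $P^*$ and $E^*$ for the conditioned chain and omit the starting point when it is $y_0$.

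State-dependent importance sampling takes a known approximation $v$ to $u$, simulates under

$$K_v(y,dz)=K(y,dz)\frac{v(z)}{w(y)},\qquad w(y)=\int K(y,dz)v(z),\tag{1}$$

and returns

$$Z=I(T<\infty,\ Y_T\in A)\prod_{k<T}\frac{w(Y_k)}{v(Y_{k+1})}.\tag{2}$$

We assume throughout that, for some constant $\kappa$,

$$v=1\text{ on }A,\qquad \kappa^{-1}u\le v\le\kappa u.\tag{3}$$

Blanchet and Liu (2007) pointed out that drawing from $K_v$ can be much easier than computing $w$. They estimated the values of $w$ by path-sampling. For the probability that a regularly varying G/G/1 delay exceeds $b$, they argued that the resulting biased estimator needs of order $b^2$ variates. Our question is how much of this cost is forced by not knowing $w$.

A *draw* is a fresh sample from $K(y,\cdot)$ or $K_v(y,\cdot)$ at a state $y\in\mathcal X_0$ of one's choice. A *procedure* knows $A$, $B$, $v$ and $\kappa$, may randomize and adapt, and learns about $K$ only through draws. Its *cost* is its expected number of draws, and its *error* is its root mean squared error.

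To state the answer, put $r=r(y,z)=u(z)/u(y)$ and let

$$\omega(y)=\int K(y,dz)\frac{2r}{1+r}\in(0,1]$$

be the overlap of $K(y,\cdot)$ and $K_*(y,\cdot)$. Define

$$D=E^*\,\#\{\lfloor\log_2u(Y_k)\rfloor:0\le k<T\},\qquad \Gamma=D+E^*\sum_{k<T}\Big(\frac1{\omega(Y_k)}-2\Big)^+ .\tag{4}$$

Thus $D$ counts the orders of magnitude that $u$ actually visits; those skipped by a large jump do not count. The last term in (4) vanishes if $K(y,\cdot)$ and $K_*(y,\cdot)$ are always within total variation distance $1/2$.

Our main results are as follows.

* Under (3) alone, there is an unbiased estimator with cost $O(E^*T)$ and relative variance $O(\Gamma)$, with constants depending only on $\kappa$ (Theorem 1). No smoothness is needed, and $w/v$ need not be close to one.
* For every finite chain with $u(y_0)\le1/2$, the order $\Gamma$ is locally minimax for large samples among procedures that spread their draws as conditioned paths do. If $\omega$ is constant, it is so among all procedures (Theorem 3).
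* For the maximum $M$ of a random walk with finite negative mean and monotone $v$, the basic version of our estimator is strongly efficient exactly when $M$ is O-subexponential (Theorem 2).
* If the increment tail $\bar F_0$ is regularly varying with index $-\alpha<-1$, the minimax error for $P(M>b)$ at cost $n$, over a neighborhood of $F_0$, has order $\int_b^\infty\min(1,\sqrt{x/n})\,\bar F_0(x)\,dx$, uniformly in $b,n\ge1$ (Theorem 4).

Let us compare these with earlier work. Bon, Drovandi and Lee (2022) replace $w$ by averages over draws from $K$ inside a particle filter, with a variance bound that grows linearly in the number of steps. With $w$ known, Blanchet and Glynn (2008) obtain strong efficiency for increments in the class $S^*$. Theorem 2 covers the larger class of laws with subexponential integrated tail, without using $w$.

Using explicit likelihood ratios, Blanchet and Liu (2012) and Murthy, Juneja and Blanchet (2014) obtain strong efficiency at cost $O(b)$ when $\alpha>3/2$. The former show that no change of measure achieves both when $\alpha<3/2$; see also Dieker and Lagos (2017). Theorem 4 shows that this threshold binds every procedure based on draws, biased or not, and gives the optimal rate at and below it. Our lower bounds do not apply to methods that use a formula for $K$.

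The construction combines splitting (see Dean and Dupuis (2009)) with the acceptance ratio identity of Bennett (1976). For a single ratio of normalizing constants, the role of the overlap is classical (Bennett (1976), Meng and Wong (1996)), and Micaletto (2026) gives finite-sample bounds. Relative variance of order $\log(1/u)$ is familiar from idealized splitting (Guyader, Hengartner and Matzner-Løber (2011)). We use $K_v$ to generate the offspring, so that a jump across many levels is charged only once.

Section 2 presents two examples. Section 3 constructs the branching rule, and Section 4 analyzes its efficiency. Section 5 proves the lower bounds and the minimax rate.

## 2 Examples of Samplers with Unknown Normalizing Constants

We write $f\asymp g$ when $f/g$ lies between two positive constants. A family of unbiased estimators is *strongly efficient* if the ratio of the second moment to the squared mean is bounded.

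**Example 1 (Blanchet and Glynn (2008)).** Let $Y_k=Y_0+S_k$, where $S_k$ is a sum of $k$ iid copies of $X\sim F$. Assume that $EX=-\mu\in(-\infty,0)$ and $P(X>0)>0$. Take $y_0=0$, $A=(b,\infty)$ and $B=\emptyset$. Then $u(y)=P(M>b-y)$, where $M=\sup_{k\ge0}S_k$ has the law of the stationary G/G/1 delay.

We use $v(y)=V(b-y)$, with $V$ nonincreasing and equal to one on $(-\infty,0)$. The Pakes–Veraverbeke theorem says that if the integrated tail of $F$ is subexponential, then $P(M>x)\sim\mu^{-1}\int_x^\infty\bar F(s)\,ds$ (Foss, Korshunov and Zachary (2013), Chapter 5). In that case (3) holds, with $\kappa$ independent of $b$, for

$$V(x)=\min\Big(1,\ \mu^{-1}\int_x^\infty\bar F(s)\,ds\Big),\qquad x\ge0.\tag{5}$$

Blanchet and Glynn shift $V$ by a constant. This changes $v$ by a bounded factor, so either kernel can be simulated from the other by rejection at bounded cost.

If $X\ge-\tau$, as in the error analysis of Blanchet and Liu (2007), draws from $K$ need not be supplied separately. One accepts $z\sim K_v(y,\cdot)$ with probability $v(y-\tau)/v(z)$, and the acceptance rate is at least $\kappa^{-2}P(M\ge\tau)$.

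**Example 2 (A ladder).** From $i\in\{0,\dots,L-1\}$, the chain moves to $i+1$ with probability $p\le1/2$, is killed with probability $p$, and otherwise stays put. Take $y_0=0$ and $A=\{L\}$. Then

$$u(i)=2^{i-L},\qquad \omega\equiv1-2p/3,\qquad E^*T=L/(2p),\qquad \Gamma=D=L.$$

Theorems 1 and 3 show that, as $\varepsilon\to0$, the local minimax cost of relative error $\varepsilon$ has order $\varepsilon^{-2}\log(1/u(0))\,E^*T$. For $p=1/2$ this is quadratic in the path length. So a quadratic cost is sometimes unavoidable.

## 3 Bennett's Identity and Branching

For $y\in\mathcal X_0$ let

$$a(y)=\int K(y,dz)\min\Big(1,\frac{v(z)}{v(y)}\Big)>0.$$

Bennett's identity, which is immediate from (1), reads

$$\int K_v(y,dz)\min\Big(1,\frac{v(y)}{v(z)}\Big)=\frac{a(y)v(y)}{w(y)}.\tag{6}$$

We turn the two acceptance tests into a reproduction rule. A particle at $y\in\mathcal X_0$ produces its children as follows.

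1. Draw $z\sim K(y,\cdot)$. With probability $\min(1,v(z)/v(y))$, keep $z$ as a child and go to Step 2. Otherwise stop, with no children.
2. Draw $z\sim K_v(y,\cdot)$. With probability $(1-v(y)/v(z))^+$, keep $z$ as a child and repeat Step 2. Otherwise discard it and stop.

The loop resembles the rejection construction of a maximal coupling (Thorisson (2000)), but it uses no normalized density. The number of draws is exactly one more than the number of children.

**Lemma 1** *Let $z_1,z_2,\dots$ be the children of a particle at $y$. For bounded $f\ge0$,*

$$E\sum_if(z_i)=\int K(y,dz)\frac{v(z)}{v(y)}f(z),\tag{7}$$

$$E\sum_{i\ne j}f(z_i)f(z_j)=\frac{2}{a(y)}\Big(E\sum_if(z_i)\Big)\int K(y,dz)\Big(\frac{v(z)}{v(y)}-1\Big)^+f(z).\tag{8}$$

**Proof.** Write $a=a(y)$. Let $I_0$ and $I_1$ be the integrals of $f$ against $K(y,dz)\min(1,v(z)/v(y))$ and $K(y,dz)(v(z)/v(y)-1)^+$, respectively. Condition on success in Step 1, which has probability $a$. The first child then contributes $I_0/a$ on average.

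By (6), Step 2 is executed $w(y)/(av(y))$ times on average, and each execution contributes $I_1v(y)/w(y)$ on average. By Wald's identity the later children contribute $I_1/a$. This proves (7).

The later children are independent of the first, and are iid given their number $N$. Since $N$ is geometric on $\{0,1,\dots\}$, we have $EN(N-1)=2(EN)^2$. The left side of (8) is therefore $a(2I_0I_1+2I_1^2)/a^2$. ■

Start with one particle at $y_0$ in generation $0$. Particles in $\mathcal X_0$ reproduce independently, and those in $A$ stop. None is born in $B$. Our basic estimator is

$$\hat Z=v(y_0)\cdot\#\{\text{particles born in }A\}.$$

For a set $J$ of positive integers, let $\hat Z_J$ count only particles whose generation is in $J$. Put

$$f_k(y)=P_y(k+T\in J,\ Y_T\in A)/v(y)\le\kappa,$$

with $f_k=0$ on $B$.

**Proposition 1** *The population is almost surely finite. The expected number of draws made by generation $k$ at states in $S$ is at most $2\kappa^2P^*(T>k,\ Y_k\in S)$. Moreover, $E\hat Z_J=P(T\in J,\ Y_T\in A)$ and*

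$$E\hat Z_J^2=v(y_0)\Big[E\hat Z_J+2E\sum_{k<T}\frac{f_k(Y_k)f_{k+1}(Y_{k+1})}{a(Y_k)}\big(v(Y_{k+1})-v(Y_k)\big)^+\Big].\tag{9}$$

**Proof.** Iterating (7), generation $k$ has mean measure

$$P(Y_k\in dx,\ T\ge k)\,v(x)/v(y_0).$$

This gives the mean of $\hat Z_J$. The mass of $\mathcal X_0$ is at most $\kappa^2P^*(T>k)\to0$, so the population dies out. A particle at $x$ makes $1+w(x)/v(x)$ draws on average, and $v+w\le2\kappa u$ because $u$ is harmonic on $\mathcal X_0$. This gives the cost bound.

A particle at $x$ in generation $k$ leads on average to $f_k(x)$ counted particles, including itself. Classify ordered pairs of distinct counted particles by their last common ancestor. For an ancestor in generation $k$, apply (8) with $f=f_{k+1}$; the corresponding value of (7) is $f_k$. Integrating against the mean measure gives the second term of (9). The diagonal pairs give the first. ■

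When $J$ contains all positive integers, $f_k=u/v$. Passing from $P$ to $P^*$ in (9) yields

$$\frac{E\hat Z^2}{u(y_0)^2}\le\kappa+2\kappa^2E^*\sum_{k<T}\frac1{a(Y_k)}\Big(1-\frac{v(Y_k)}{v(Y_{k+1})}\Big)^+.\tag{10}$$

The last factor is at most one, however large the jump.

## 4 Branching in Action

The sum in (10) can be large merely because $v(Y_k)$ oscillates. We remove this effect by updating the importance of a particle only after a substantial change, in the spirit of the weight windows of particle transport (Booth and Hendricks (1984)).

Put $\Lambda=8\kappa^2$ and attach to the chain a label with $\lambda_0=v(y_0)$. Set $\lambda_{k+1}=\lambda_k$ if $Y_{k+1}\in\mathcal X_0$ and $v(Y_{k+1})/\lambda_k\in[1/\Lambda,\Lambda]$. Otherwise set $\lambda_{k+1}=v(Y_{k+1})$. The pair $(Y_k,\lambda_k)$ is Markov, and $\tilde v(y,\lambda)=\lambda$ satisfies (3) with constant $\tilde\kappa=\Lambda\kappa$.

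To draw from the kernel tilted by $\tilde v$, propose $z\sim K_v(y,\cdot)$, compute its label $\lambda'$, and accept with probability $\lambda'/(\Lambda v(z))\in[\Lambda^{-2},1]$. Let $\tilde Z$ be the estimator of Section 3 for the labelled chain and $\tilde v$. Write

$$G(S)=E^*\sum_{k<T}I(Y_k\in S).$$

**Theorem 1** *Assume (3). Then $\tilde Z$ is unbiased and, with $C_\kappa$ depending only on $\kappa$,*

$$E\tilde Z^2\le C_\kappa\,\Gamma\,u(y_0)^2.$$

*The expected number of draws at states in $S$ is at most $C_\kappa G(S)$, so the cost is at most $C_\kappa E^*T$. If $\omega\ge\omega_0>0$, one may replace $\Gamma$ by $D/\omega_0$. In all cases, $1\le D\le\log_2(1/u(y_0))+4$.*

**Proof.** Unbiasedness and the cost bound follow from Proposition 1 and the acceptance rate above. The function $a$ of the labelled chain is at least

$$\tilde\kappa^{-2}\int K(y,dz)\min(1,r)\ge\frac{\omega(y)}{2\tilde\kappa^2}.$$

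Thus (10) gives

$$\frac{E\tilde Z^2}{u(y_0)^2}\le C_\kappa\Big(1+E^*\sum_{k<T}\frac{I(\lambda_{k+1}\ne\lambda_k)}{\omega(Y_k)}\Big).$$

Since $1/\omega\le2+(1/\omega-2)^+$, both second moment bounds follow once the expected number of label changes is shown to be $O(D)$.

Let $\sigma$ be the first $k\le T$ with $u(Y_k)\le x$, and let $\sigma=\infty$ if there is none. Then

$$P_y^*(\sigma<\infty)=\frac{E_y[u(Y_\sigma);\sigma<\infty]}{u(y)}\le\frac x{u(y)}.\tag{11}$$

Call $\{y:2^j\le u(y)<2^{j+1}\}$ band $j$. Suppose that the label changes before $T$ at a state in band $j$ where $u=x$. At the next change before $T$, if there is one, $u$ lies outside $[x/8,8x]$. A further change in band $j$ therefore requires either a fall below $x/8$, or a rise above $8x$ followed by a fall below $2x$. By (11), this has conditional probability at most $1/8+1/4$.

The expected number of changes in band $j$ before $T$ is thus at most $8/5$ times the probability of visiting that band before $T$. Allowing one more change at time $T$, the total is at most $1+8D/5$.

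Finally, let $y_0$ lie in band $j_0$. There are at most $\log_2(1/u(y_0))+2$ nonempty bands with $j\ge j_0$. By (11), band $j_0-i$ is visited with probability at most $2^{1-i}$ for $i\ge1$. Summing gives the bound on $D$. ■

For random walks we can determine the order of the second moment of the unlabelled estimator. Let $M'$ be an independent copy of $M$, and put

$$R(b)=\frac{P(M+M'>b)}{P(M>b)}.$$

The law of $M$ is called *O-subexponential* if $R$ is bounded (see Shimura and Watanabe (2005)).

**Theorem 2** *In Example 1, let $V$ be any nonincreasing function for which (3) holds. Then*

$$E\hat Z^2/P(M>b)^2\asymp R(b),\qquad b\ge0,$$

*with constants depending only on $F$ and $\kappa$. Hence $\hat Z$ is strongly efficient if and only if $M$ is O-subexponential. In particular, (5) gives strong efficiency whenever the integrated tail of $F$ is subexponential.*

**Proof.** Choose $k_0$ with $P(S_k<-1\text{ for all }k\ge k_0)\ge1/2$. After any visit to a closed unit interval, with probability at least $1/2$ the walk makes no visit $k_0$ or more steps later. The expected number of visits to such an interval is therefore at most $2k_0$, from any starting point.

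For a walk started at distance $d=b-y\ge0$ from the boundary, set

$$W(d)=E_y\sum_{k<T}\big(v(Y_{k+1})-v(Y_k)\big)^+.$$

We claim that

$$EV(d-M)\le V(d)+W(d)\le\big(2+2k_0E(1+X^+)\big)\,EV(d-M).\tag{12}$$

The first inequality holds because $\max_{k\le T}v(Y_k)=v(y+M)$.

For the second, fix $0<s<1$. The set $\{v>s\}$ is a half-line, with endpoint $t$, say. An entrance into it at step $k+1$ requires $Y_k\in[t-X_{k+1},t]$. Since $X_{k+1}$ is independent of $Y_k$, the expected number of entrances is at most $2k_0E(1+X^+)$, from any starting point. By the strong Markov property at the first visit to the half-line, the expected number from $y$ is at most

$$P(v(y+M)>s)\,\big(1+2k_0E(1+X^+)\big).$$

Integrating over $s$ bounds $W(d)$, since $(v(z)-v(y))^+=\int_0^1I(v(y)\le s<v(z))\,ds$. As $V(d)\le EV(d-M)$, this proves (12).

Monotonicity gives $P(X>0)\le a\le1$, and $u/v\in[1/\kappa,\kappa]$. So (9) and (12) yield

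$$E\hat Z^2\asymp V(b)\big(V(b)+W(b)\big)\asymp P(M>b)\,P(M+M'>b).$$

If the integrated tail is subexponential, the Pakes–Veraverbeke theorem makes $M$ subexponential too, and $R(b)\to2$. ■

The cost of $\hat Z$ can be infinite for very heavy tails. Theorem 4 below accounts for cost as well as variance.

## 5 Quantifying the Smallest Possible Error

Both lower bounds use Le Cam's two-point method (see Tsybakov (2009), Chapter 2), in the following form.

**Lemma 2** *Let $K'(y,dz)=K(y,dz)(1+h(y,z))$ be a Markov kernel with $|h|\le1/4$ and hitting probability $u'$, and use the same $v$ for both kernels. Charge each draw at $y$ the variance of $h(y,\cdot)$ under the law requested, $K(y,\cdot)$ or $K_v(y,\cdot)$. If the expected total charge of a procedure under $K$ is at most $1/4$, then its error is at least $|u'(y_0)-u(y_0)|/4$ under one of the two kernels.*

**Proof.** If a draw has law $Q$ under $K$, its law $Q'$ under $K'$ satisfies $dQ'/dQ=(1+h)/(1+E_Qh)\ge3/5$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

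$$\mathrm{KL}(Q\|Q')\le\frac{\operatorname{Var}_Qh}{(1+E_Qh)^2}\le2\operatorname{Var}_Qh.$$

By the chain rule, the divergence between the two laws of the complete run is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So under one of the kernels the output misses its target by at least $|u'(y_0)-u(y_0)|/2$ with probability at least $1/4$. ■

We first treat general chains. Put

$$\Delta(y)=\int K(y,dz)\frac{(r-1)^2}{r+1}=2(1-\omega(y)),\qquad \beta=\frac\Delta\omega,\qquad H=E^*\sum_{k<T}\beta(Y_k).$$

Here $\beta(y)$ is Bennett's optimal asymptotic variance for the pair $K(y,\cdot)$, $K_*(y,\cdot)$.

**Lemma 3** *If $u(y_0)\le1/2$, then $\Gamma\le73H$.*

**Proof.** Since $(1/\omega-2)^+\le\beta/2$ and $\Delta\le\beta$, it suffices to prove $D\le72E^*\sum_{k<T}\Delta(Y_k)$.

Let $\sigma_0=0$. Let $\sigma_{i+1}$ be the first $k\in(\sigma_i,T]$ at which $\xi_k=u(Y_k)/u(Y_{\sigma_i})$ leaves $(1/2,2)$, or $\infty$ if there is none. Let $N$ count the finite $\sigma_i$ with $i\ge1$. Under $P^*$ we have $N\ge1$, because $u(Y_T)=1$. Each of the $N+1$ stretches meets at most three bands, so $D\le6E^*N$.

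Let $q(x)=(x-1)^2/(x+1)$. For $x\ge1/2$ and $r\ge0$,

$$q(xr)-q(x)-q'(x)x(r-1)=\frac{4x^2(r-1)^2}{(x+1)^2(xr+1)}\le2x\frac{(r-1)^2}{r+1}.$$

Integrate against $K(y,dz)$, under which $r$ has mean one. For $g(x)=q(x)/x$, this gives

$$\int K_*(y,dz)\,g(xr)\le g(x)+2\Delta(y).$$

Now $g\ge0$, $g(1)=0$, and $g\ge1/6$ outside $(1/2,2)$. Optional stopping and Fatou's lemma, applied to $g(\xi_k)$, show that

$$\tfrac16P^*(\sigma_{i+1}<\infty)\le2E^*\sum_{\sigma_i\le k<\sigma_{i+1}\wedge T}\Delta(Y_k).$$

Sum over $i$. ■

**Theorem 3** *Suppose that $u(y_0)\le1/2$, $\inf\omega>0$ and $\sup_yE_y^*T<\infty$; the last two conditions hold for every finite chain. Take $v=u$. For every sufficiently large $m$ there is a kernel $K'$, with $u/2\le u'\le2u$ and $\Gamma'\le4\Gamma$, that has the following property.*

*Consider any procedure whose expected number of draws at states in $S$, under $K$, is at most $mG(S)$ for all $S$. Under $K$ or under $K'$, its error is at least*

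$$\frac{u(y_0)}{140}\sqrt{\frac\Gamma m}.$$

*If $\omega$ is constant, the same holds for every procedure with cost at most $mE^*T$ under $K$.*

**Proof.** Let $\psi=(r-1)/(r+1)$. The identities

$$(1+r)\psi=r-1,\qquad (r-1)\psi=(1+r)\psi^2=\frac{(r-1)^2}{r+1}$$

show that $\psi$ has mean $-\Delta/2$ under $K(y,\cdot)$ and mean $\Delta/2$ under $K_*(y,\cdot)$. They also show that its two variances add up to $\Delta-\Delta^2/2=\Delta\omega$. Hence the bounded function

$$\phi(y,z)=\frac{\psi(y,z)+\Delta(y)/2}{\omega(y)}$$

has mean $0$ under $K$, mean $\beta$ under $K_*$, and variance at most $\beta$ under each.

We have $0<H<\infty$. Set $\gamma=(4mH)^{-1/2}$ and $K'=K(1+\gamma\phi)$ on $\mathcal X_0$. Then

$$\frac{u'(y)}{u(y)}=E_y^*\prod_{k<T}\big(1+\gamma\phi(Y_k,Y_{k+1})\big).$$

By Markov's inequality and the Markov property, $\sup_yP_y^*(T>k)$ decays geometrically. So as $m\to\infty$ the product tends to one in $L^2(P_y^*)$, uniformly in $y$. It follows that $u'/u\to1$ and $\omega'\to\omega$ uniformly, and that the density of the new conditioned law with respect to $P^*$ tends to one in $L^2$.

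The random variables in (4) are bounded by a multiple of $T$, and each band of $u$ meets at most three bands of $u'$. Thus $\limsup\Gamma'\le3\Gamma$.

By Jensen's inequality, for large $m$,

$$\log\frac{u'(y_0)}{u(y_0)}\ge\gamma H-\gamma^2\|\phi\|_\infty^2E^*T\ge\frac{\gamma H}2.$$

A draw at $y$ is charged at most $\gamma^2\beta(y)$. Under either hypothesis on the procedure, the expected total charge is therefore at most $\gamma^2mH=1/4$. Lemma 2 gives an error of at least $u(y_0)\sqrt{H/m}/16$. Lemma 3 finishes the proof, since $16\sqrt{73}<140$. ■

By Theorem 1 with $\kappa=2$, an average of order $m$ copies of $\tilde Z$ respects the budget and attains this order of error under both kernels. The loss comes from not knowing $w$: the estimator (2) is constant under $K$, and under $K'$ it equals $u(y_0)\prod_{k<T}(1+\gamma\beta(Y_k))$, whose variance tends to zero.

We now return to Example 1 and drop all restrictions on the sample size and on where draws are made. Let $F_0$ have finite mean $-\mu<0$ and a regularly varying right tail of index $-\alpha$, with $\alpha>1$. Fix $0<\eta<\mu/\int|x|F_0(dx)$, and let

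$$\mathcal F=\{F:\ |dF/dF_0-1|\le\eta\}.$$

Build $V$ from $F_0$ by (5). Let $e(b,n)$ be the infimum of the worst error over $\mathcal F$ in estimating $P(M>b)$, among procedures with cost at most $n$ under every $F\in\mathcal F$.

**Theorem 4** *Uniformly in $b\ge1$ and $n\ge1$, with constants depending only on $F_0$ and $\eta$,*

$$e(b,n)\asymp\Phi(b,n):=\int_b^\infty\min\big(1,\sqrt{x/n}\big)\,\bar F_0(x)\,dx.$$

Below, $c$ and $C$ denote positive constants depending only on $F_0$ and $\eta$. We use two facts from Bingham, Goldie and Teugels (1987), Section 1.5. Karamata's theorem says that, for locally bounded $f$ regularly varying with index $\rho$, we have $\int_0^xf\sim xf(x)/(\rho+1)$ if $\rho>-1$, and $\int_x^\infty f\sim xf(x)/|\rho+1|$ if $\rho<-1$. In particular, $V(x)\asymp(1+x)\bar F_0(x)$ on $[0,\infty)$. Potter's bound gives $V(sx)\le Cs^{-(\alpha-1)/2}V(x)$ for $s,x\ge1$.

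**Lemma 4** *Uniformly over $\mathcal F$, condition (3) holds, $a\ge c$, and the expected number of visits to a unit interval is at most $C$. Also, for $d=b-y\ge0$ and $t\ge0$,*

$$W(d)\le CV(d),\tag{13}$$

$$P_y(t<T<\infty)\le CV(d+t),\tag{14}$$

$$E\big(V(d-X)-V(d)\big)^+\le CV(d)/(1+d).\tag{15}$$

**Proof.** Every $F\in\mathcal F$ lies stochastically between the laws $F_-$ and $F_+$ given by

$$\bar F_-=\max\{(1-\eta)\bar F_0,\ 1-(1+\eta)F_0\},\qquad \bar F_+=\min\{(1+\eta)\bar F_0,\ 1-(1-\eta)F_0\}.$$

Their right tails are eventually $(1\mp\eta)\bar F_0$. Their means are finite and at most $-2\delta:=-\mu+\eta\int|x|F_0(dx)<0$. Couple the increments monotonically, so that $S_k^-\le S_k\le S_k^+$.

The Pakes–Veraverbeke theorem for $S^\pm$ gives (3). We have $a\ge(1-\eta)\bar F_0(0)$, and the integer $k_0$ chosen for $S^+$ works throughout $\mathcal F$. Then (12) gives

$$W(d)\le CP(M+M'>d)\le CV(d/2)\le CV(d).$$

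The event in (14) implies $\sup_k(S_k^++\delta k)>d+\delta t$. By the Pakes–Veraverbeke theorem again, this has probability at most $CV(d+\delta t)\le CV(d+t)$.

For (15), split at $X=d/2$. The left side is at most $(\mu^{-1}EX^++1+\eta)\bar F_0(d/2)$. ■

**Proof of Theorem 4.** *Upper bound.* Let $t_j=2^j\lceil b\rceil$, $J_0=\{1,\dots,t_0\}$ and $J_j=\{t_{j-1}+1,\dots,t_j\}$ for $j\ge1$. We first prove

$$E\hat Z_{J_j}^2\le Cs_j^2,\qquad s_j^2:=V(b)V(t_j).\tag{16}$$

For $j\le1$ this follows from (9) and (13). For $j\ge2$, put $t=t_{j-1}$, an even integer. By (14), $E\hat Z_{J_j}\le CV(t)$. Split the sum in (9) at $k=t/2$.

By the Markov property, (13) and (14), the terms with $k\ge t/2$ contribute at most

$$CE[u(Y_{t/2});T>t/2]=CP(t/2<T<\infty)\le CV(t).$$

For $k\le t/2$, (14) gives $f_k\le C\min(1,V(t)/v)$. A term of (9) vanishes unless $v(Y_{k+1})>v(Y_k)$. So in every nonzero term with $k<t/2$, both $f_k(Y_k)$ and $f_{k+1}(Y_{k+1})$ are at most $C\min(1,V(t)/v(Y_k))$. By (15) and the bound on visits to unit intervals, these terms contribute at most

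$$CV(t)^2\int_0^t\frac{dx}{(1+x)V(x)}+C\int_t^\infty\frac{V(x)}{1+x}\,dx\le CV(t),$$

where the last step is Karamata's theorem. This proves (16).

To compute $\hat Z_{J_j}$, stop the population at generation $t_j$. By Proposition 1 and (14), this costs at most

$$\frac C{V(b)}\sum_{k<t_j}V(b+k)\le Cc_j,\qquad c_j:=\frac1{V(b)}\sum_{i\le j}t_iV(t_i)\le2t_j.$$

If $n<t_0$, output zero, with error at most $CV(b)\le C\Phi(b,n)$. Otherwise let $\ell$ be the largest index with $t_\ell\le n$. We allocate replications as in multilevel Monte Carlo (Giles (2008)), putting

$$\Sigma=\sum_{j\le\ell}s_j\sqrt{c_j},\qquad n_j=\Big\lceil\frac{ns_j}{\Sigma\sqrt{c_j}}\Big\rceil.$$

Independently for each $j\le\ell$, average $n_j$ independent copies of $\hat Z_{J_j}$, and add the averages. The cost is at most $C(n+\sum_{j\le\ell}c_j)\le Cn$. The variance is at most $C\Sigma^2/n$, and the bias is at most $CV(t_\ell)$ in absolute value. By Potter's bound,

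$$\Sigma\le\sum_{i\le\ell}\sqrt{t_iV(t_i)}\sum_{j\ge i}\sqrt{V(t_j)}\le C\sum_{i\le\ell}\sqrt{t_i}\,V(t_i).$$

Since $t_\ell>n/2$ and $V(t_i)\le C\int_{t_i}^{t_{i+1}}\bar F_0$, the error is at most

$$C\sum_{i\le\ell}\sqrt{t_i/n}\,V(t_i)\le C\Phi(b,n).$$

Running the procedure with $n/C$ in place of $n$ meets the budget, and $\Phi(b,n/C)\le\sqrt C\,\Phi(b,n)$.

*Lower bound.* For a small constant $\theta>0$, set

$$h(x)=\theta\min(1,\sqrt{x/n}),\qquad x>0.$$

On $x\le0$, let $h$ be the negative constant that makes $\int h\,dF_0=0$. For small $\theta$ we have $|h|\le\min(\eta,1/4)$, so $dF_1=(1+h)\,dF_0$ defines a law in $\mathcal F$. Also $h(x)^2\le C\theta^2(1+x^+)/n$. Superscripts $0$ and $1$ will refer to $F_0$ and $F_1$.

Under $F_0$, the increment of a tilted draw at distance $d\ge0$ has mean positive part

$$\frac{E^0[X^+V(d-X)]}{E^0V(d-X)}\le\frac{V(d/2)E^0X^++E^0[X;X>d/2]}{\bar F_0(0)V(d)}\le C.$$

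So every draw, of either kind and at any state, is charged at most $C\theta^2/n$. For small $\theta$, Lemma 2 gives $e(b,n)\ge|u^1(0)-u^0(0)|/4$.

Under $F_1$ the walk drifts to $-\infty$, so $u^0(Y_{k\wedge T})\to I(T<\infty)$ boundedly. The drift of $u^0(Y_k)$ at $y\le b$ is

$$\int h(x)\big(u^0(y+x)-u^0(y)\big)F_0(dx).$$

The integrand is nonnegative, because $h(x)$ and the bracket have the same sign. When $y+x>b$, the bracket is at least $P^0(M=0)>0$. Summing the drifts,

$$u^1(0)-u^0(0)\ge c\int_{(b,\infty)}h(x)\,E^1\#\{k<T:S_k>b-x\}\,F_0(dx).$$

The event $\{\sup_kS_k^+=0\}$ has positive probability, and $\inf_{k\ge1}S_k^-/k$ is almost surely finite. Hence there is a constant $\zeta$, depending only on $F_0$ and $\eta$, such that

$$P^1(-\zeta k\le S_k\le0\text{ for all }k)\ge c.$$

On this event $T=\infty$, and the count above is at least $(x-b)/\zeta$. As $h$ is nondecreasing, $h(x)(x-b)\ge\int_b^xh(s)\,ds$. Fubini's theorem now gives

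$$u^1(0)-u^0(0)\ge c\int_b^\infty h(s)\bar F_0(s)\,ds=c\,\theta\,\Phi(b,n).\qquad■$$

We close by evaluating $\Phi$ when $\bar F_0(x)$ is asymptotic to a multiple of $x^{-\alpha}$. The table gives orders of magnitude, uniformly in $b\ge1$, for $n\ge2b$ and for small $\varepsilon$.

| Tail index | Minimax relative error at cost $n$ | Cost of relative error $\varepsilon$ |
|---|---|---|
| $\alpha>3/2$ | $(b/n)^{1/2}$ | $b\,\varepsilon^{-2}$ |
| $\alpha=3/2$ | $(b/n)^{1/2}\log(n/b)$ | $b\,\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| $1<\alpha<3/2$ | $(b/n)^{\alpha-1}$ | $b\,\varepsilon^{-1/(\alpha-1)}$ |

## References

[1] Bennett, C. H. (1976) Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22, 245–268.

[2] Bingham, N., Goldie, C. and Teugels, J. (1987) *Regular Variation*. Cambridge University Press.

[3] Blanchet, J. and Glynn, P. (2008) Efficient rare-event simulation for the maximum of heavy-tailed random walks. *Ann. Appl. Probab.* 18, 1351–1378.

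[4] Blanchet, J. and Liu, J. C. (2007) Path-sampling for state-dependent importance sampling. *Proceedings of the 2007 Winter Simulation Conference*.

[5] Blanchet, J. and Liu, J. C. (2012) Efficient simulation and conditional functional limit theorems for ruinous heavy-tailed random walks. *Stochastic Process. Appl.* 122. arXiv:1006.2808.

[6] Bon, J., Drovandi, C. and Lee, A. (2022) Monte Carlo twisting for particle filters. arXiv:2208.04288.

[7] Booth, T. and Hendricks, J. (1984) Importance estimation in forward Monte Carlo calculations. *Nuclear Technology/Fusion* 5, 90–100.

[8] Dean, T. and Dupuis, P. (2009) Splitting for rare event simulation: a large deviation approach to design and analysis. *Stochastic Process. Appl.* 119, 562–587.

[9] Dieker, A. B. and Lagos, G. (2017) A dichotomy for sampling barrier-crossing events of random walks with regularly varying tails. arXiv:1703.00884.

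[10] Foss, S., Korshunov, D. and Zachary, S. (2013) *An Introduction to Heavy-Tailed and Subexponential Distributions*, 2nd ed. Springer.

[11] Giles, M. (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

[12] Guyader, A., Hengartner, N. and Matzner-Løber, E. (2011) Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.* 64, 171–196.

[13] Meng, X.-L. and Wong, W. H. (1996) Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* 6, 831–860.

[14] Micaletto, G. (2026) Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

[15] Murthy, K., Juneja, S. and Blanchet, J. (2014) State-independent importance sampling for random walks with regularly varying increments. *Stochastic Systems* 4. arXiv:1206.3390.

[16] Shimura, T. and Watanabe, T. (2005) Infinite divisibility and generalized subexponentiality. *Bernoulli* 11, 445–469.

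[17] Thorisson, H. (2000) *Coupling, Stationarity, and Regeneration*. Springer.

[18] Tsybakov, A. (2009) *Introduction to Nonparametric Estimation*. Springer.
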